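# Distributed Learning with Deterministic Gradient Quantization: The Trade-off Between Rounds and Uploaded Bits in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of an average of $n$ smooth, strongly convex functions on $\mathbb R^d$ with condition number $\kappa$. Each function is held by a worker. Uploads to the master are charged and broadcasts are free. Independent random quantization is known to reduce the upload of accelerated gradient descent by a factor $\sqrt{\min\{n,\kappa\}}$ at essentially no cost in rounds. We determine what is possible without randomness.

(i) For every $1\le\ell\le\min\{n,\kappa,d\}$, we give a deterministic, linearly convergent method that takes $\tilde{\mathcal O}(\sqrt{\ell\kappa})$ rounds and in which each worker uploads $\tilde{\mathcal O}(d\sqrt{\kappa/\ell})$ bits.

(ii) For $n\ge3$ and $d\ge C\kappa^7\log n$, we prove that this trade-off is optimal up to logarithms. A deterministic protocol that halves the initial bound on the distance to the solution, using $R$ rounds and an average of $Ud$ bits per worker, must have $RU=\Omega(\kappa)$. Its messages and local computations may be arbitrary.

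(iii) We extend both results to messages of bounded length and to convex objectives.

In high dimension, randomness is therefore unnecessary for saving bits, but necessary for saving them without extra rounds.

## 1 Introduction

Data-parallel training leads to the problem

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^nf_i(x)\Big],\tag{1}$$

where only worker $i$ has access to $f_i$. We assume no similarity between the $f_i$, and write $x^\star$ for a minimizer and $f^\star$ for the optimal value.

A method for (1) has two communication costs. One is the number of *rounds* $R$. The other is the *load* $U$, the total number of uploaded bits divided by $nd$. For accelerated gradient descent, both are of order $\sqrt\kappa$ up to logarithms.

### 1.1 Random and Deterministic Quantization

Horváth et al. (2019) analyzed the DIANA method of Mishchenko et al. (2019) with an arbitrary unbiased quantizer of relative variance $\omega$. Such a quantizer can shorten messages by a factor of order $\omega$. With exact local gradients they obtained $\mathcal O((\kappa+\kappa\omega/n+\omega)\log(1/\epsilon))$ rounds. Moderate compression thus does not slow the method down, because independent errors average out over the workers. The accelerated version, ADIANA, needs $\tilde{\mathcal O}(\omega+\sqrt\kappa+\omega\sqrt{\kappa/n})$ rounds (Li et al., 2020; He et al., 2023a).

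Horváth et al. also note that deterministic rules, such as keeping the largest coordinates, can do better in experiments. Their errors need not average out, and the worst-case guarantees we know for them on general instances do not improve with $n$. This raises two questions. Is randomness needed to reduce the load? Is it needed to reduce the load *for free*? In high dimension, we show that the answers are no and yes.

### 1.2 Contributions

**A deterministic method with the load of ADIANA.** Greedy DIANA attains load $\tilde{\mathcal O}(1+\sqrt{\kappa/n})$ when $d\ge\min\{n,\kappa\}$. This holds for every individual worker. The method can use coordinate rounding or Top-$K$. To our knowledge, it is the first deterministic method with this guarantee.

**A product law for rounds and bits.** For $n\ge3$ and $d\ge C\kappa^7\log n$, every deterministic protocol of constant accuracy satisfies $RU=\Omega(\kappa)$. If messages have at most $d/\omega$ bits, then $RU=\Omega(\omega\kappa)$. We make no span, oracle or compressor assumption.

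**The whole trade-off.** In this regime, and for loads $U\le\kappa$, we determine all achievable triples $(R,U,\omega)$ up to logarithmic factors. The same description holds for convex problems, with $L/\epsilon$ in place of $\kappa$.

| Method | Random | Rounds $R$ | Load $U$ |
|---|---|---|---|
| Accelerated gradient descent | no | $\sqrt\kappa$ | $\sqrt\kappa$ |
| ADIANA, compression factor $\sqrt\ell$ (He et al., 2023a) | yes | $\sqrt\kappa$ | $\sqrt{\kappa/\ell}$ |
| NEOLITHIC with Top-$(d/\omega)$ (He et al., 2023b) | no | $\omega\sqrt\kappa$ | $\sqrt\kappa$ |
| **Greedy DIANA** (Theorem 1) | no | $\omega\sqrt{\ell\kappa}$ | $\sqrt{\kappa/\ell}$ |
| **Lower bound in high dimension** (Theorem 2) | no | $\omega\kappa/U$ | $U$ |

*Table 1: Strongly convex problems, with $1\le\ell\le\min\{n,\kappa,d\}$. Constants and logarithms are omitted. In the first three rows a transmitted coordinate counts as one machine word.*

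## 2 Related Work

### 2.1 Quantization and Error Feedback

EF21 (Richtárik et al., 2021) and NEOLITHIC (He et al., 2023b) converge linearly with deterministic contractive compressors. Their worst-case upload bounds are no better than those of the uncompressed methods. Berg Thomsen et al. (2026) give tight analyses of particular error feedback schemes. Richtárik et al. (2023) obtain a saving for Top-$K$ when features are rare. Lin et al. (2020) preserve the exact unquantized rate at a finite bit rate for one worker.

### 2.2 Lazy and Greedy Methods

In LAG (Chen et al., 2018), a worker stays silent while its gradient changes little. The saving proved there comes from unequal smoothness constants.

Our method combines this idea with several known tools:

- the lower models of MISO (Mairal, 2015);
- greedy selection of Gauss–Southwell type (Nutini et al., 2015);
- the Catalyst outer loop (Lin et al., 2015);
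- exponential weights for load balancing (Aspnes et al., 1997);
- DIANA's quantized differences.

### 2.3 Lower Bounds

He et al. (2023a,b) bound the rounds of linear-span or zero-respecting methods for an adversarially chosen compressor. Arjevani and Shamir (2015) prove a $\sqrt\kappa$ round bound under a structural assumption on the method.

Bit lower bounds for unrestricted protocols go back to Tsitsiklis and Luo (1987); see also Vempala et al. (2020), Korhonen and Alistarh (2021) and Ghadiri et al. (2024). These works do not give a trade-off between rounds and bits in terms of $\kappa$, and Korhonen and Alistarh leave the dependence on $\kappa$ open.

Woodworth and Srebro (2016) separate deterministic from randomized *oracle* complexity for finite sums. We borrow their idea of giving the next link of a chain to components that have not yet been examined. Our workers know their entire functions, so further tools are needed. We use density restoration from lifting theorems (Göös et al., 2017) and an information argument familiar from set disjointness (Bar-Yossef et al., 2004).

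## 3 General Definitions

Norms are Euclidean unless indicated. The notation $\tilde{\mathcal O}$ hides powers of $\log(2\kappa)$, $\log n$ and $\log(1/\epsilon)$.

**Assumption 1.** Each $f_i:\mathbb R^d\to\mathbb R$ is $\mu$-strongly convex with $\mu\ge0$, has an $L$-Lipschitz gradient, and satisfies $\|\nabla f_i(0)\|\le L$. The function $f$ has a minimizer with $\|x^\star\|\le1$. For $\mu>0$ we put $\kappa=L/\mu$.

**Definition 1 (deterministic protocol).** Let $1\le\omega\le d$. An *$(R,U,\omega)$-protocol* runs for $R$ rounds.

- The transcript of the earlier rounds is known to everyone. It determines message lengths $b_1^k,\dots,b_n^k\ge0$ for round $k$.
- In round $k$, worker $i$ sends $b_i^k$ bits, which are an arbitrary function of $f_i$ and that transcript.
- The lengths satisfy $\sum_{i,k}b_i^k\le Und$. If $\omega>1$, they also satisfy $b_i^k\le d/\omega$. The value $\omega=1$ places no limit on individual messages.
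- The output $\hat x$ is a function of the final transcript.

The limits are required along every transcript. This loses no generality, since a protocol can be stopped when it would exceed them. A worker that wants to decide whether to speak can announce its decision in an extra round.

## 4 Greedy DIANA

### 4.1 The main challenge

Without randomness, we cannot count on quantization errors to cancel. We therefore let only a few workers speak at a time.

Each worker keeps the tangent plane of $f_i$ at the last point $w_i$ where it spoke. The master keeps a quantized slope $h_i\approx\nabla f_i(w_i)$. A worker can measure locally how inaccurate its plane is at the current point, and one bit suffices to report a large error. Replacing such planes provably raises a lower bound on the objective. Workers that have spoken often face a higher threshold, which balances the load.

### 4.2 The algorithm

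Given $\ell\in[1,\min\{n,\kappa\}]$, set

$$s=\Big\lceil\frac n\ell\Big\rceil,\qquad\lambda=\frac{2sL}n,\qquad\theta=\sqrt{\frac\mu{\mu+\lambda}},\qquad J=\lceil4\log_2(3\kappa)\rceil,$$

$$r_t=\frac2\theta\Big(1-\frac\theta4\Big)^t,\qquad\nu_t=\frac{2^{-J/2}r_t}{32}.$$

Let $Q_t$ round each coordinate to the nearest multiple of $\lambda\nu_t/\sqrt d$. In the operation $\mathrm{Refresh}(i,x)$, worker $i$ sets $w_i=x$ and uploads $Q_t(\nabla f_i(x)-h_i)$, and both sides add this vector to $h_i$. Long uploads are spread over several rounds.

**Algorithm 1 (Greedy DIANA).** Start with $x^0=z^0=0$, $h_i=0$ and $c_i=0$. For $t=0,1,\dots$, while $r_t>\epsilon$:

1. Set $y=(x^t+\theta z^t)/(1+\theta)$ and run $\mathrm{Refresh}(i,y)$ for all $i$ in parallel.
2. For each *stage* $j=0,\dots,J$, set $\tau=2^{-j}L^2r_t^2/(16\lambda)$ and repeat the following $\lceil16n/s\rceil$ times.
   - Set $x=y-\frac1{\lambda n}\sum_ih_i$ and $\pi_i=n2^{c_i}/\sum_{i'}2^{c_{i'}}$.
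   - Each worker computes $\gamma_i=f_i(x)-f_i(w_i)-\langle\nabla f_i(w_i),x-w_i\rangle$ and sends one bit saying whether $\gamma_i\ge(1+\pi_i)\tau$.
   - Let $S$ be the first $s$ workers that said yes, or all of them if there are fewer.
   - For $i\in S$ in parallel, run $\mathrm{Refresh}(i,x)$ and increase $c_i$ by one.
3. Set $x^{t+1}=y-\frac1{\lambda n}\sum_ih_i$ and $z^{t+1}=x^t+(x^{t+1}-x^t)/\theta$.

The output $\hat x$ is the last $x^t$.

### 4.3 Convergence of Algorithm 1

**Theorem 1.** Let Assumption 1 hold with $\mu>0$. Let $1\le\ell\le\min\{n,\kappa,d\}$, $1\le\omega\le d$ and $0<\epsilon\le1/2$, and put $\Lambda=\log^2(2\kappa)\log(\kappa/\epsilon)$. Then Algorithm 1 returns $\hat x$ with $\|\hat x-x^\star\|\le\epsilon$. It is a deterministic $(R,U,\omega)$-protocol with

$$R=\mathcal O\big(\omega\sqrt{\ell\kappa}\,\Lambda\big),\qquad U=\mathcal O\big(\sqrt{\kappa/\ell}\,\Lambda\big).$$

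Every individual worker uploads $\mathcal O\big(d\sqrt{\kappa/\ell}\,\Lambda+d\log n\log(2\kappa)\big)$ bits.

**Corollary 1.** If $d\ge\min\{n,\kappa\}$, the choice $\ell=\min\{n,\kappa\}$ gives $\tilde{\mathcal O}(d+d\sqrt{\kappa/n})$ bits per worker.

**Remark 1.** The proof only needs a refresh to reduce a known bound on $\|\nabla f_i(w_i)-h_i\|$ by a factor $\mathcal O(\kappa^4)$. Let $\mathcal C$ be any deterministic operator with $\|\mathcal C(x)-x\|^2\le(1-1/\omega)\|x\|^2$, for example Top-$\lceil d/\omega\rceil$. Then $\mathcal O(\omega\log(2\kappa))$ repetitions of $h_i\leftarrow h_i+\mathcal C(\nabla f_i(w_i)-h_i)$ suffice. Theorem 1 therefore also holds for Top-$K$, with uploads counted in coordinates.

## 5 Lower Bounds for Deterministic Protocols

### 5.1 Strongly convex case

**Theorem 2 (Strongly convex case).** There are absolute constants $c,C>0$ with the following property. Let $n\ge3$, $\kappa\ge2$ and $d\ge C\kappa^7\log n$. Suppose a deterministic $(R,U,\omega)$-protocol achieves $\|\hat x-x^\star\|\le1/2$ on every instance satisfying Assumption 1. Then

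$$RU\ge c\,\omega\kappa\qquad\text{and}\qquad U\ge c\big(1+\sqrt{\kappa/n}\big).$$

If $U\le\kappa$, then also $R\ge c\,\omega\sqrt\kappa$.

The last claim needs some bound on $U$, since otherwise the workers could describe their functions in a single round.

**Corollary 2.** Let $n,\kappa,d$ be as in Theorem 2, let $\epsilon\le1/2$, and consider loads $U\le\kappa$. The conditions

$$R\ge\omega\sqrt\kappa,\qquad U\ge1+\sqrt{\kappa/n},\qquad RU\ge\omega\kappa\tag{2}$$

are necessary up to constants, and sufficient up to a factor $\mathcal O(\Lambda)$ in each of $R$ and $U$, for reaching $\|\hat x-x^\star\|\le\epsilon$ deterministically.

Sufficiency follows from Theorem 1 with $\ell=\max\{1,\kappa/U^2\}$.

For example, take $n\ge\kappa$. ADIANA attains $R=\tilde{\mathcal O}(\sqrt\kappa)$ and $U=\tilde{\mathcal O}(1)$ together. A deterministic protocol can attain either one. Up to logarithms, the first forces $U\ge\sqrt\kappa$, which removes the benefit of compression. The second forces $R\ge\kappa$, which removes the benefit of acceleration.

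### 5.2 Convex case

**Theorem 3 (Convex case).** Let $\mu=0$ and $0<\epsilon\le L/8$, and define $\kappa=L/\epsilon$. For the goal $f(\hat x)-f^\star\le\epsilon$, the bounds of Theorems 1 and 2 hold under the same conditions on $n,d,\ell,\omega$ and $U$, with $\Lambda=\log^3\kappa$.

### 5.3 Idea of the proof

The hard function forces the coordinates of $x$ along certain hidden directions to agree. These directions are the vertices of a tree, which the adversary builds while the protocol runs.

Many workers hold an edge that leaves the current vertex and whose other end is undecided. When some of them are about to say too much, the adversary attaches all their edges to one new leaf. Once a quarter of them have been used up, it attaches the remaining edges to the next vertex of the main path.

The main path thus has length $\mathcal O(U)$. Workers that speak in the same round share a leaf, so the tree has only $\mathcal O(R)$ vertices. The last vertex still affects the solution as long as the product of length and size is small compared with $\kappa$.

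## 6 Conclusion

For convex and strongly convex problems in high dimension, we determined the rounds and uploads achievable without randomness, up to logarithmic factors. Deterministic methods can match the load of ADIANA, and every factor saved in load costs the same factor in rounds.

The lower bound does not capture the factor $\log(1/\epsilon)$, and we have not optimized its dimension requirement. The upper bound relies on free broadcasts and on exact local function values and gradients.

## References

- Arjevani, Y., Shamir, O. (2015). Communication complexity of distributed convex learning and optimization. arXiv:1506.01900.
- Aspnes, J., Azar, Y., Fiat, A., Plotkin, S., Waarts, O. (1997). On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM*.
- Bar-Yossef, Z., Jayram, T. S., Kumar, R., Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
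- Berg Thomsen, D., Taylor, A., Dieuleveut, A. (2026). A tight theory of error feedback algorithms in distributed optimization. arXiv:2605.31594.
- Chen, T., Giannakis, G., Sun, T., Yin, W. (2018). LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*.
- Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., Ye, G. (2024). Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146.
- Göös, M., Pitassi, T., Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.
- He, Y., Huang, X., Yuan, K. (2023a). Unbiased compression saves communication in distributed optimization: When and how much? arXiv:2305.16297.
- He, Y., Huang, X., Chen, Y., Yin, W., Yuan, K. (2023b). Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv:2305.07612.
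- Horváth, S., Kovalev, D., Mishchenko, K., Richtárik, P., Stich, S. U. (2019). Stochastic distributed learning with gradient quantization and variance reduction. arXiv:1904.05115.
- Korhonen, J. H., Alistarh, D. (2021). Towards tight communication lower bounds for distributed optimisation. arXiv:2010.08222.
- Li, Z., Kovalev, D., Qian, X., Richtárik, P. (2020). Acceleration for compressed gradient descent in distributed and federated optimization. *ICML*.
- Lin, C.-Y., Kostina, V., Hassibi, B. (2020). Differentially quantized gradient methods. arXiv:2002.02508.
- Lin, H., Mairal, J., Harchaoui, Z. (2015). A universal catalyst for first-order optimization. *NeurIPS*.
- Mairal, J. (2015). Incremental majorization-minimization optimization with application to large-scale machine learning. *SIAM J. Optim.*
- Mishchenko, K., Gorbunov, E., Takáč, M., Richtárik, P. (2019). Distributed learning with compressed gradient differences. arXiv:1901.09269.
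- Nutini, J., Schmidt, M., Laradji, I., Friedlander, M., Koepke, H. (2015). Coordinate descent converges faster with the Gauss–Southwell rule than random selection. *ICML*.
- Richtárik, P., Sokolov, I., Fatkhullin, I. (2021). EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*.
- Richtárik, P., Gasanov, E., Burlachenko, K. (2023). Error feedback shines when features are rare. arXiv:2305.15264.
- Tsitsiklis, J. N., Luo, Z.-Q. (1987). Communication complexity of convex optimization. *J. Complexity*.
- Vempala, S., Wang, R., Woodruff, D. (2020). The communication complexity of optimization. arXiv:1906.05832.
- Woodworth, B., Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *NeurIPS*.

## Appendix A Basic Inequalities

If $g$ is convex and $L$-smooth, then

$$\|\nabla g(x)-\nabla g(w)\|^2\le2L\big(g(x)-g(w)-\langle\nabla g(w),x-w\rangle\big).\tag{3}$$

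Let $M(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$ be the Moreau envelope of a $\mu$-strongly convex $f$, and let $\operatorname{prox}(y)$ attain the minimum. Then $M$ is $\lambda$-smooth and $\mu'$-strongly convex with $\mu'=\mu\lambda/(\mu+\lambda)$. It has minimizer $x^\star$ and minimum $f^\star$. The map $\operatorname{prox}(y)=y-\nabla M(y)/\lambda$ is non-expansive.

If $Z$ is a function of $D$ independent variables, each of which can change it by at most $2/D$, then McDiarmid's inequality gives

$$\mathrm P(Z-\mathrm EZ\ge t)\le e^{-t^2D/2},\qquad\mathrm P(Z-\mathrm EZ\le-t)\le e^{-t^2D/2}.\tag{4}$$

## Appendix B Greedy DIANA, Proof of Theorem 1

The parameters satisfy $2\mu\le\lambda\le2L$ and $\theta^2=\mu'/\lambda\ge1/(3\kappa)$. In every stage, $\tau\ge32L\nu_t^2$.

Fix an outer iteration $t$. After its step 1, we always have $\|h_i-\nabla f_i(w_i)\|\le\lambda\nu_t$. Define

$$F(u)=f(u)+\tfrac\lambda2\|u-y\|^2,$$

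$$G(u)=\frac1n\sum_i\big[f_i(w_i)+\langle\nabla f_i(w_i),u-w_i\rangle\big]+\tfrac\lambda2\|u-y\|^2.$$

Then $G\le F$, so $\Delta:=\min F-\min G\ge0$. The minimizer $x_G$ of $G$ is within $\nu_t$ of $x=y-\frac1{\lambda n}\sum_ih_i$. Since $G(\operatorname{prox}(y))-\min G\le\Delta$ and $\min F\le F(x)$, we have

$$\|x-\operatorname{prox}(y)\|\le\sqrt{2\Delta/\lambda}+\nu_t,\qquad\Delta\le\frac1n\sum_i\gamma_i+\frac\lambda2\nu_t^2.\tag{5}$$

**Lemma 1.** Refreshing the set $S$ decreases $\Delta$ by at least $\Gamma/4$, where $\Gamma=\frac1n\sum_{i\in S}\gamma_i$.

*Proof.* The refresh adds $\Gamma+\langle g,u-x\rangle$ to $G(u)$, where $g=\frac1n\sum_{i\in S}(\nabla f_i(x)-\nabla f_i(w_i))$. Hence $\min G$ increases by

$$\Gamma+\langle g,x_G-x\rangle-\frac{\|g\|^2}{2\lambda}.$$

By (3) and $|S|\le s$, we have $\|g\|^2\le(2sL/n)\Gamma=\lambda\Gamma$. Every selected worker has $\gamma_i\ge\tau\ge32L\nu_t^2$. So (3) also gives

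$$|\langle g,x_G-x\rangle|\le\frac{\nu_t}n\sum_{i\in S}\sqrt{2L\gamma_i}\le\frac\Gamma4.\qquad\square$$

**Lemma 2.** Suppose $\|y-x^\star\|\le r_t$. Then:

(a) Every stage starts with $\Delta\le8\tau$ and ends with $\Delta\le4\tau$.

(b) The sum of $1+\pi_i$ over all selections in a stage is at most $32n$.

(c) We have $\|x^{t+1}-\operatorname{prox}(y)\|\le\theta^2r_t/6$, and all refresh points of iteration $t$ lie within $2\kappa r_t$ of $x^\star$.

*Proof.* (a) After step 1, $\Delta\le\|\nabla f(y)\|^2/(2\lambda)\le L^2r_t^2/(2\lambda)$. This equals $8\tau$ for $j=0$. By Lemma 1, $\Delta$ never increases during step 2.

Suppose $\Delta>4\tau$. By (5), $\frac1n\sum_i\gamma_i\ge3\tau$. Since $\sum_i\pi_i=n$, the workers that say no contribute at most $2\tau$ to this average. If all workers that say yes are selected, then $\Gamma\ge\tau$. Otherwise $|S|=s$ and $\Gamma\ge s\tau/n$.

In both cases $\Delta$ falls by at least $s\tau/(4n)$. The stage therefore ends with $\Delta\le4\tau$, which is the starting condition for the next stage.

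(b) By Lemma 1, each selection of a worker $i$ accounts for a decrease of at least $(1+\pi_i)\tau/(4n)$. The total decrease in a stage is at most $8\tau$.

(c) By (5) and (a) for $j=J$, the final error is at most

$$2^{-J/2}\frac{Lr_t}\lambda\le\frac{r_t}{18\kappa}\le\frac{\theta^2r_t}6.$$

Throughout step 2, (5) and non-expansiveness give $\|x-x^\star\|\le Lr_t/\lambda+\nu_t+r_t\le2\kappa r_t$. $\square$

**Lemma 3.** For all $t$, the Lyapunov function $\Psi^t=M(x^t)-f^\star+\frac{\mu'}2\|z^t-x^\star\|^2$ satisfies $\Psi^t\le\frac{\mu'}2r_t^2$. In particular, $x^t$, $z^t$ and $y$ lie within $r_t$ of $x^\star$.

*Proof.* We have $\Psi^0\le\lambda\le\frac{\mu'}2r_0^2$. Assume the claim for $t$.

We first recall the standard estimate for an exact step of Nesterov's method. Put $g=\nabla M(y)$ and $x^+=y-g/\lambda$. Since $y-x^t=\theta(z^t-y)$,

$$z^+:=x^t+(x^+-x^t)/\theta=(1-\theta)z^t+\theta y-\theta g/\mu'.$$

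Smoothness gives $M(x^+)\le M(y)-\|g\|^2/(2\lambda)$. Convexity of the squared norm gives

$$\begin{aligned}\tfrac{\mu'}2\|z^+-x^\star\|^2\le{}&(1-\theta)\Big[\tfrac{\mu'}2\|z^t-x^\star\|^2+\langle g,x^t-y\rangle\Big]\\&+\theta\Big[\tfrac{\mu'}2\|y-x^\star\|^2+\langle g,x^\star-y\rangle\Big]+\frac{\|g\|^2}{2\lambda}.\end{aligned}$$

Add these two inequalities and use the strong convexity of $M$. The Lyapunov function at $(x^+,z^+)$ is then at most $(1-\theta)\Psi^t$.

The actual iterates are $x^++e$ and $z^++e/\theta$, where $\|e\|\le\theta^2r_t/6$ by Lemma 2. By (3) and smoothness, $\sqrt{M-f^\star}$ is $\sqrt{\lambda/2}$-Lipschitz. The triangle inequality in $\mathbb R^2$ now gives

$$\sqrt{\Psi^{t+1}}\le\Big(1-\frac\theta2\Big)\sqrt{\Psi^t}+\sqrt\lambda\,\|e\|\le\Big(1-\frac\theta4\Big)\sqrt{\frac{\mu'}2}\,r_t.\qquad\square$$

**Proof of Theorem 1.** Lemma 3 gives the accuracy. Since $\theta^{-2}\le5\kappa/\ell$, the total number of stages is

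$$P=\mathcal O\big(\sqrt{\kappa/\ell}\,\log(2\kappa)\log(\kappa/\epsilon)\big).$$

*Length of a refresh.* Consecutive refreshes of a worker occur in the same or in consecutive outer iterations, and $r_{t-1}\le\frac43r_t$. By Lemma 2(c), the vector to be rounded has norm at most $5\kappa Lr_t$. For the very first refresh, this follows from $\|\nabla f_i(0)\|\le L$.

The upload is therefore an integer vector of norm at most $H\sqrt d$, where $H=1+5\kappa Lr_t/(\lambda\nu_t)=\mathcal O(\kappa^4)$. Its $\ell_1$ norm is at most $Hd$, so it has at most $(2e(H+1))^d$ possible values. It takes $\mathcal O(d\log(2\kappa))$ bits and $\mathcal O(\omega\log(2\kappa))$ rounds.

*Rounds and load.* Each stage has $\mathcal O(\ell)$ repetitions, which gives the bound on $R$. By Lemma 2(b), there are $\mathcal O(nP)$ refreshes in total. The one-bit reports cost each worker $\mathcal O(\ell P)\le\mathcal O(dP)$ bits. This gives the bound on $U$.

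*Individual workers.* One repetition multiplies $\sum_i2^{c_i}$ by $1+\frac1n\sum_{i\in S}\pi_i$. By Lemma 2(b), a stage multiplies it by at most $e^{32}$. Hence $c_i\le\log_2n+47P$ for every $i$. $\square$

## Appendix C Lower Bounds, Proofs of Theorems 2 and 3

Notation in this appendix is independent of Appendix B. Both lower bounds follow from the next proposition.

**Proposition 1.** Let $n\ge3$ and $0\le\mu\le L/2$. Consider a deterministic $(R,U,\omega)$-protocol with $U\ge1$ and $R\ge\omega$. Put

$$V=\big\lceil103\min\{R/\omega,\,nU\}\big\rceil,\qquad T=\min\{V,\,1201U\}.\tag{6}$$

Let $K\ge\max\{TV,U\}$ and $d\ge CK^7\log n$, for a sufficiently large absolute constant $C$. Then there are an instance satisfying Assumption 1 and a unit vector $v$ such that $0\le f^\star\le\mu/2$, $\langle v,\hat x\rangle\le0$, and

$$\sqrt2\,\langle v,x\rangle\ge0.9-1600\sqrt{TVf(x)/L}\qquad\text{for all }x.\tag{7}$$

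The proof uses the parameters

$$D=\Big\lfloor\frac d2\Big\rfloor,\quad\delta=\frac1{1000K},\quad\eta=\frac{\delta^2D}{10},\quad m=\Big\lceil\frac{500K}{\delta^2}\Big\rceil,\quad N=\lceil200V^2Und\rceil.$$

Since $m=\mathcal O(K^3)$, a large enough $C$ ensures

$$\begin{gathered}V\le2m+3\le\eta\le10^{-7}D,\qquad4m^2e^{-D/(2m^2)}\le\tfrac12,\\10nVe^{-\eta}+(2NV)^2e^{-\delta^4D}\le\tfrac1{10}.\end{gathered}\tag{8}$$

If $d$ is odd, vectors in $\mathbb R^{2D}$ are padded with a zero.

### C.1 Technical lemmas

Let $\Omega=\{\pm D^{-1/2}\}^D$, a set of unit vectors.

**Lemma 4.** Let $S\subseteq\Omega$ with $|S|\ge2^{5D/6}$, and let $0\le\rho\le1/2$. For all but a fraction $4e^{-\eta}$ of $u\in\Omega$, some $q\in S$ satisfies $|\langle q,u\rangle-\rho|\le\delta$.

*Proof.* Let $g(u)=\max_{q\in S}\langle q,u\rangle$, and let $\bar g$ be its mean over $\Omega$. Since $g=1$ on $S$, (4) gives $2^{-D/6}\le e^{-(1-\bar g)^2D/2}$. Thus $\bar g>1/2$.

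Draw $u^0$ uniformly and let $q$ attain $g(u^0)$. Obtain $u$ by flipping each sign of $u^0$ independently with probability $(1-\rho/\bar g)/2$. Then $u$ is uniform, and $\mathrm E[\langle q,u\rangle\mid u^0]=\rho g(u^0)/\bar g$.

Apply (4) with $t=\delta/2$, once to $g(u^0)$ and once to $\langle q,u\rangle$ given $u^0$. The total failure probability is at most $4e^{-\delta^2D/8}\le4e^{-\eta}$. $\square$

A *table* is a tuple $X=(p_1,q_1,\dots,p_m,q_m)\in\Omega^{2m}$. A *state* consists of a nonempty set $\mathcal X$ of tables and a set $\mathcal E$ of *free* entries, such that all tables in $\mathcal X$ agree outside $\mathcal E$. Its *deficiency* is $D|\mathcal E|-\log_2|\mathcal X|\ge0$. The state is *$\sigma$-dense* if, for $X$ uniform in $\mathcal X$,

$$\mathrm P(X_I=y)\le2^{\sigma-(D-\eta)|I|}\qquad\text{for all }I\subseteq\mathcal E\text{ and }y\in\Omega^I.$$

Passing to a subset of relative size at least $2^{-b}$ increases the deficiency and $\sigma$ by at most $b$. We use three further operations on states.

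**Restoring.** Choose an inclusion-maximal $I\subseteq\mathcal E$, possibly empty, for which some $y$ has $\mathrm P(X_I=y)\ge2^{-(D-\eta)|I|}$. Keep the tables with $X_I=y$, and remove $I$ from $\mathcal E$. By maximality, the new state is $0$-dense. The deficiency falls by at least $\eta|I|$.

**Clearing $u\in\Omega$.** Keep the tables in which every entry has inner product at most $\delta$ with $u$ in absolute value. The operation *succeeds* if at least half of the tables remain. By (4) and Markov's inequality, it fails for at most a fraction $8me^{-5\eta}\le e^{-\eta}$ of all $u$.

**Planting $u\in\Omega$.** This operation is supplied by the next lemma.

**Lemma 5.** Let $(\mathcal X,\mathcal E)$ be $\sigma$-dense with $\sigma\le D/10$. Let $a\in\mathcal E$ and $0\le\rho\le1/2$. For all but a fraction $5e^{-\eta}$ of $u\in\Omega$, there is a state $(\mathcal X',\mathcal E')$ with $\mathcal X'\subseteq\mathcal X$ and $\mathcal E'\subseteq\mathcal E\setminus\{a\}$ such that:

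(a) Every $X\in\mathcal X'$ satisfies $|\langle X_a,u\rangle-\rho|\le\delta$ and $|\langle X_{a'},u\rangle|\le\delta$ for all $a'\ne a$.

(b) The deficiency grows by at most $\eta$, and $|\mathcal E\setminus\mathcal E'|\le10/\delta^2$.

(c) If $\sigma=0$, then $\mathcal E'=\mathcal E\setminus\{a\}$ and the new state is $2\eta$-dense.

*Proof.* Choosing $X_a$ to be correlated with $u$ could force other entries to be correlated with $u$ as well. We prevent this by fixing such entries before looking at $u$.

For $I\subseteq\mathcal E\setminus\{a\}$, let $[X]_I$ be the class of tables in $\mathcal X$ that agree with $X$ on $I\cup\{a\}$. By density,

$$\chi_I(X):=2^{D(|I|+1)}\frac{|[X]_I|}{|\mathcal X|}\le2^{\sigma+\eta(|I|+1)}.\tag{9}$$

At least half of the tables have $\chi_\emptyset(X)\ge1/2$. For each of them, choose $I$ to maximize $\chi_I(X)2^{-3\eta|I|}$. Then $\chi_I(X)\ge2^{3\eta|I|-1}$, so (9) yields

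$$2\eta|I|\le\sigma+\eta+1.\tag{10}$$

There are at most $2^{2m-1}$ possible sets $I$. Hence one of them is chosen by a set $\mathcal G$ of at least $2^{-2m}|\mathcal X|$ tables. Fix this $I$.

Remove from $\mathcal G$ every class $[X]_I$ in which $\mathcal G$ has relative size below $2^{-2m-1}$. At least $2^{-2m-1}|\mathcal X|$ tables remain. Let $y$ be the most frequent value of $X_I$ among them. Let $S$ be the set of values of $X_a$ among the remaining tables with $X_I=y$. By (9), (10) and (8),

$$\log_2|S|\ge D-\sigma-\eta(|I|+1)-2m-1\ge D-\tfrac32\sigma-3\eta\ge\tfrac56D.$$

None of these choices depends on $u$. By Lemma 4 and (4), all but a fraction $5e^{-\eta}$ of $u$ have the following two properties:

- Some $q\in S$ satisfies $|\langle q,u\rangle-\rho|\le\delta$.
- The entries of $y$, and the entries outside $\mathcal E$, have inner product at most $\delta$ with $u$ in absolute value.

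Fix such $u$ and $q$. Let $\mathcal Z$ be the class with $X_I=y$ and $X_a=q$, and put $\mathcal E'=\mathcal E\setminus(I\cup\{a\})$.

For $X\in\mathcal G\cap\mathcal Z$ and $a'\in\mathcal E'$, the choice of $I$ gives $\chi_{I\cup\{a'\}}(X)\le2^{3\eta}\chi_I(X)$. So the value $X_{a'}$ occurs in at most a fraction $2^{3\eta-D}$ of $\mathcal Z$. By (4), at most $2^{D+1}e^{-5\eta}$ elements of $\Omega$ have inner product with $u$ above $\delta$ in absolute value. The number of tables in $\mathcal G\cap\mathcal Z$ that violate (a) is therefore at most

$$2m\cdot2^{3\eta+1}e^{-5\eta}|\mathcal Z|\le2^{-2m-2}|\mathcal Z|.$$

Let $\mathcal X'$ consist of the other tables in $\mathcal G\cap\mathcal Z$. Since $\chi_I\ge1/2$ on $\mathcal Z$,

$$|\mathcal X'|\ge2^{-2m-2}|\mathcal Z|\ge2^{-\eta-D(|I|+1)}|\mathcal X|.\tag{11}$$

This bounds the deficiency. Also, (10) gives $|I|+1\le D/\eta=10/\delta^2$, which proves (b).

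If $\sigma=0$, then (10) forces $I=\emptyset$. For $I'\subseteq\mathcal E'$, apply the density of $\mathcal X$ to $I'\cup\{a\}$ and divide by (11). This proves (c). $\square$

### C.2 The hard functions

Split the workers into teams $\mathsf A$ and $\mathsf B$, each of size $\lfloor n/3\rfloor\ge n/5$, and a team $\mathsf C$ of size $n_{\mathsf C}\ge n/3$.

A *vertex* is a unit vector $v=(v',v'')/\sqrt2$ with $v',v''\in\Omega$. Let $\mathcal V$ be the set of all vertices. Draw $v_1,\dots,v_V\in\mathcal V$ and $j_1,\dots,j_V\in[N]$ independently and uniformly. Form two arrays $Y^{\mathsf A},Y^{\mathsf B}\in\mathcal V^{V\times N}$ with

$$Y^{\mathsf A}_{r,j_r}=Y^{\mathsf B}_{r,j_r}=v_r,$$

and with all other entries independent and uniform. Let $P_{\mathsf A}$ be the convex hull of the points $\pm2Vy$, where $y$ ranges over the entries of $Y^{\mathsf A}$. Define $P_{\mathsf B}$ in the same way.

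Each worker in $\mathsf C$ will hold a table whose distinct entries have inner products at most $1/m$ in absolute value. By (4) and (8), at least half of all tables qualify. These tables, with every entry free, form the worker's initial state.

The *rows* of worker $i$'s table are $a_{ij}=2\sqrt2\,(p_j,-q_j)$. By Gershgorin's theorem, their Gram matrix has norm at most $32$. For any vertex $v$,

$$\langle a_{ij},v\rangle=2\langle p_j,v'\rangle-2\langle q_j,v''\rangle.\tag{12}$$

Let $\psi(t)=\max\{|t|-8\delta V,0\}$, and define

$$\phi_i(x)=\begin{cases}\operatorname{dist}(x,P_{\mathsf A})^2+\psi(\langle v_1,x\rangle-1)^2,&i\in\mathsf A,\\\operatorname{dist}(x,P_{\mathsf B})^2,&i\in\mathsf B,\\\sum_{j=1}^m\psi(\langle a_{ij},x\rangle)^2,&i\in\mathsf C,\end{cases}$$

$$f_i(x)=\frac L{256V}\,\phi_i\big(\sqrt{2V}x\big)+\frac\mu2\|x\|^2.\tag{13}$$

Each $\phi_i$ is nonnegative, convex and $64$-smooth. Hence $f_i$ is $\mu$-strongly convex and $L$-smooth. Direct differentiation gives $\|\nabla f_i(0)\|\le L$.

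### C.3 The adversary

Teams $\mathsf A$ and $\mathsf B$ send their true messages. For a worker in $\mathsf C$, the adversary chooses the message produced by the largest number of tables in the current state, and keeps those tables. All ties and choices are resolved by fixed rules.

The adversary reveals $v_1,v_2,\dots$ in order, and does not otherwise look at the arrays. When it reveals $v$, it processes first $v''$ and then $v'$ for every worker in $\mathsf C$. Each half is cleared, unless one of the following operations is prescribed.

- To *open* a worker at $v$: restore its state, choose $j$ with both $p_j$ and $q_j$ free, and plant $v'$ in $p_j$ with $\rho=1/2$.
- To *close* an open worker at $v$: plant $v''$ in the corresponding $q_j$. Here $\rho=1/2$, except that $\rho=1/(2\sqrt V)$ for $v=v_V$.

If a clearing or planting fails, the adversary aborts.

A worker is *retired* once it has sent more than $12Ud$ bits. At most $n/12\le n_{\mathsf C}/4$ workers are ever retired.

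Divide the rounds into blocks of $1+\lfloor\omega/100\rfloor$ consecutive rounds. After the first round of a block, each worker sends at most $d/100$ further bits in that block. At the start of a block, an open worker is *due* if its bits since opening, including those scheduled for the coming round, exceed $d/100$.

The adversary proceeds as follows.

1. **Before the first round**, it reveals $v_1$ and opens every worker in $\mathsf C$ at $v_1$. This is the first *path vertex*.
2. **At the start of a block in which some worker is due**, it reveals the next vertex $v$. It counts the workers that have become due since the last path vertex, including the present ones.
   - If the count is at most $n_{\mathsf C}/4$, then $v$ is a *leaf*, and the due workers are closed at $v$.
   - Otherwise $v$ is a *path vertex*, and all open workers are closed at $v$.

   It then chooses the messages of $\mathsf C$ for this round, and only afterwards processes $v'$. If $v$ is a path vertex, all workers in $\mathsf C$ that are not retired are opened at $v$.
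3. **After the last round**, it reveals the remaining vertices. All open workers are closed at $v_V$, which is the last path vertex.

**Lemma 6.** Unless it aborts, the procedure is well defined. The path has at most $T$ edges. For each edge, at least $n_{\mathsf C}/2$ workers have a row opened at its first end and closed at its second.

*Proof.* *There are enough vertices.* Each time a worker becomes due, we can charge more than $d/100$ of its bits, and no bit is charged twice. So this happens at most $100nU$ times. There are at most $100R/\omega+1$ blocks. Step 2 therefore reveals at most $V-2$ vertices.

*The path is short.* Step 2 creates at most $100nU/(n_{\mathsf C}/4)\le1200U$ path vertices, so the path has at most $T$ edges. At the first end of an edge, at least $3n_{\mathsf C}/4$ workers are opened. At most $n_{\mathsf C}/4$ of them are closed at leaves.

*Opening is possible.* For a worker that is not retired, the initial deficiency and all its increases sum to at most $1+12Ud+2V\eta$. Deficiency is nonnegative and $d\le3D$. So restoring fixes at most $1+360U/\delta^2+2V$ entries in total. Planting fixes at most $20V/\delta^2$ more. The sum is less than $m$, so some row has both entries free.

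*Closing is possible.* By Lemma 5(c), just after opening the state is $2\eta$-dense and $q_j$ is free. Before it is closed, the worker sends at most $d/50$ bits and undergoes at most $2V$ clearings. Its state is then $\sigma$-dense with $\sigma\le2\eta+d/50+2V\le D/10$. $\square$

The next lemma shows that an unrevealed vertex is nearly uniform, even though both $\mathsf A$ and $\mathsf B$ hold it.

**Lemma 7.** Let $\Pi_r$ consist of the bits sent by $\mathsf A$ and $\mathsf B$ in the rounds completed before $v_r$ is revealed, or before an earlier abort. Let $\mathcal B\subseteq\mathcal V$ be determined by $(v_1,\dots,v_{r-1},\Pi_r)$, and suppose that always $|\mathcal B|\le p|\mathcal V|$. Then

$$\mathrm P(v_r\in\mathcal B)\le p+\frac1{10V}.$$

*Proof.* For $r=1$ no bits have been sent, and the claim is immediate. For $r\ge2$, condition on all array rows other than the $r$th, and on the pairs $(v_{r'},j_{r'})$ with $r'\ne r$.

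Until $v_r$ is revealed, the adversary's actions are functions of the messages of $\mathsf A$ and $\mathsf B$. Thus $\Pi_r$ is the transcript of a deterministic two-party protocol with inputs $Y_r^{\mathsf A},Y_r^{\mathsf B}\in\mathcal V^N$. Its length is at most $Und$.

Let $\mathrm P_0$ be the law under which these two inputs are independent and uniform. Each transcript corresponds to a product set of inputs, so they remain independent given $\Pi_r=\pi$. Put

$$\alpha=|\mathcal V|\,\mathrm P_0(Y^{\mathsf A}_{rj}=v\mid\pi),\qquad\beta=|\mathcal V|\,\mathrm P_0(Y^{\mathsf B}_{rj}=v\mid\pi).$$

By Bayes' rule, the true law of $(\Pi_r,j_r,v_r)$ has density $\alpha\beta$ with respect to the product law $\mathrm Q(\pi,j,v)=\mathrm P_0(\pi)/(N|\mathcal V|)$. The total variation distance between the two laws is

$$\mathrm E_{\mathrm Q}(1-\alpha\beta)_+\le\mathrm E_{\mathrm Q}(1-\alpha)_++\mathrm E_{\mathrm Q}(1-\beta)_+.$$

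Under $\mathrm P_0$ the entries of $Y^{\mathsf A}_r$ are independent. Their mutual informations with $\Pi_r$ therefore sum to at most the entropy of $\Pi_r$, which is at most $Und$. The inequalities of Pinsker and Jensen give $\mathrm E_{\mathrm Q}(1-\alpha)_+\le\sqrt{Und/(2N)}$. The same bound holds for $\beta$.

The distance is thus at most $1/(10V)$. Under $\mathrm Q$, the event $v\in\mathcal B$ has probability at most $p$. $\square$

### C.4 Proof of Proposition 1

**Choosing the instance.** Given the past, at most a fraction $10ne^{-\eta}$ of vertices cause an abort. Indeed, the states in which $v''$ is processed do not depend on $v$. The states in which $v'$ is processed depend on $v$ only through $v''$. For a uniform vertex, the two halves are independent.

The output $\hat x$ is determined before $v_V$ is revealed. By symmetry, at most half of all vertices have $\langle v,\hat x\rangle>0$.

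By (4), with probability at least $1-(2NV)^2e^{-\delta^4D}$, all pairs of independently drawn vertices in the arrays have inner product at most $\delta^2$ in absolute value.

By Lemma 7 and (8), the total probability of these failures is at most $\frac12+\frac1{10}+\frac1{10}<1$. Fix an outcome with no abort, with $\langle v_V,\hat x\rangle\le0$, and with nearly orthogonal arrays.

Give each worker in $\mathsf C$ any table from its final state. States only shrink, so on the instance (13) the protocol produces exactly the simulated transcript and output.

By (12), every $\langle a_{ij},v_r\rangle$ is within $4\delta$ of the following value:

- $1$, if the row was opened at $v_r$;
- $-1$, if it was closed at $v_r$ and $r<V$;
- $-1/\sqrt V$, if it was closed at $v_r$ and $r=V$;
- $0$ otherwise.

Every opened row has been closed.

**A common zero.** Let $z=\sum_{r<V}v_r+\sqrt V\,v_V$. Its coefficients sum to at most $2V$, so $z\in P_{\mathsf A}\cap P_{\mathsf B}$. The values listed above cancel in $\langle a_{ij},z\rangle$, so $|\langle a_{ij},z\rangle|\le8\delta V$. Also $|\langle v_1,z\rangle-1|\le2\delta^2V$. Hence $\phi_i(z)=0$ for all $i$.

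Moreover, $\|z\|^2\le2V-1+4\delta^2V^2\le2V$. Evaluating $f$ at $z/\sqrt{2V}$ gives $0\le f^\star\le\mu/2$. If $\mu>0$, this implies $\|x^\star\|\le1$. If $\mu=0$, then $z/\sqrt{2V}$ is itself a minimizer. So Assumption 1 holds.

**Points of small value are close to the hidden vertices' span.** Fix $x$ and write $\phi=\frac1n\sum_i\phi_i(x)$. Let $x_{\mathsf A}=\sum_y\alpha_yy$ and $x_{\mathsf B}=\sum_y\beta_yy$ be the projections of $x$ on $P_{\mathsf A}$ and $P_{\mathsf B}$. Here $\alpha$ and $\beta$ are supported on the respective arrays, and $\|\alpha\|_1,\|\beta\|_1\le2V$. Both projections are within $\sqrt{5\phi}$ of $x$.

For any coefficient vector $c$, the quantities $\|\sum_yc_yy\|^2$ and $\|c\|^2$ differ by at most $\delta^2\|c\|_1^2$. The arrays share only $v_1,\dots,v_V$. Therefore $w=\sum_r\alpha_{v_r}v_r$ satisfies

$$\|x_{\mathsf A}-w\|^2\le\|\alpha-\beta\|^2+4\delta^2V^2\le\|x_{\mathsf A}-x_{\mathsf B}\|^2+20\delta^2V^2.$$

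It follows that

$$\|x-w\|\le3\sqrt{5\phi}+2\sqrt5\,\delta V.\tag{14}$$

**Summing along the path.** For each path edge, average the rows that represent it. Let $\bar a$ be the sum of these averages. By Lemma 6,

$$\bar a=\frac1{n_{\mathsf C}}\sum_{i\in\mathsf C}\sum_jc_{ij}a_{ij},$$

where $0\le c_{ij}\le2$, at most $T$ coefficients are nonzero for each $i$, and $\frac1{n_{\mathsf C}}\sum_{i,j}c_{ij}\le T$. The Gram bound and the Cauchy–Schwarz inequality give

$$\|\bar a\|\le2\sqrt{32T},\qquad|\langle\bar a,x\rangle|\le8\delta TV+2\sqrt{3T\phi}.\tag{15}$$

Put $\xi=v_1-v_V/\sqrt V-\bar a$. Then $\|\xi\|\le14\sqrt T$. The listed inner products telescope along the path, so $|\langle\xi,v_r\rangle|\le4\delta T+2\delta^2\le6\delta T$ for all $r$. Together with (14), this yields

$$|\langle\xi,x\rangle|\le12\delta TV+14\sqrt T\,\|x-w\|\le75\delta TV+42\sqrt{5T\phi}.\tag{16}$$

Team $\mathsf A$'s function gives $|1-\langle v_1,x\rangle|\le8\delta V+\sqrt{5\phi}$. Combining this with (15) and (16),

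$$\begin{aligned}1-\frac{\langle v_V,x\rangle}{\sqrt V}&=(1-\langle v_1,x\rangle)+\langle\bar a,x\rangle+\langle\xi,x\rangle\\&\le91\,\delta TV+100\sqrt{T\phi}\le0.1+100\sqrt{T\phi}.\end{aligned}$$

Now replace $x$ by $\sqrt{2V}x$. By (13), the corresponding value of $\phi$ is at most $256Vf(x)/L$. This proves (7) with $v=v_V$. $\square$

### C.5 Strongly convex case

**Lemma 8.** Suppose a deterministic $(R,U,\omega)$-protocol achieves $\|\hat x-x^\star\|\le1/2$ on all instances $f_i(x)=\frac L2\|x-u_i\|^2$ with $\|u_i\|\le1$. Then $U\ge1$ and $R\ge\omega$.

*Proof.* Choose each message so that the set of consistent $u_i$ keeps the largest outer volume. If worker $i$ sends $B_i$ bits in total, the closure of its final set fills at least a fraction $2^{-B_i}$ of the unit ball.

The Minkowski average of these closures lies within distance $1/2$ of $\hat x$. The Brunn–Minkowski and Jensen inequalities give

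$$\frac12\ge\frac1n\sum_i2^{-B_i/d}\ge2^{-\sum_iB_i/(nd)}.$$

So $\sum_iB_i\ge nd$, which implies both claims. $\square$

**Proof of Theorem 2.** Lemma 8 gives $U\ge1$ and $R\ge\omega$. If $U>\kappa$, the first two claims follow at once. Assume therefore that $U\le\kappa$, and define $V$ and $T$ by (6).

Suppose $TV<10^{-8}\kappa$, and apply Proposition 1 with $K=\kappa$. Since $f^\star\le\mu/2$, inequality (7) gives $\sqrt2\langle v,x^\star\rangle\ge0.78$. Thus

$$\|\hat x-x^\star\|\ge\langle v,x^\star-\hat x\rangle>\tfrac12,$$

which is a contradiction. Hence $TV\ge10^{-8}\kappa$.

By (6), $TV$ is at most a constant multiple of each of $RU/\omega$, $nU^2$ and $(R/\omega)^2$. Together with $U\ge1$, this proves all three claims. $\square$

### C.6 Convex case

**Proof of Theorem 3.** For the upper bound, add $\frac\epsilon2\|x\|^2$ to every $f_i$. The new instance satisfies Assumption 1 with condition number $\kappa+1$, and its optimal value is at most $f^\star+\epsilon/2$. Apply Theorem 1 with distance accuracy $\sqrt{\epsilon/(2L)}$. By smoothness, $f(\hat x)-f^\star\le\epsilon$.

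For the lower bound, Lemma 8 applies because $\epsilon\le L/8$. As before, we may assume $U\le\kappa$. If $TV<10^{-8}\kappa$, Proposition 1 with $\mu=0$ and $K=\kappa$ gives an instance with $f^\star=0$. Evaluating (7) at $\hat x$ yields

$$f(\hat x)\ge\Big(\frac{0.9}{1600}\Big)^2\frac L{TV}>\epsilon,$$

which is a contradiction. So $TV\ge10^{-8}\kappa$, and the three bounds follow as in the proof of Theorem 2. $\square$
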